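# Sharp Efficiency Bounds for Multi-Company Power Allocation under Fixed Budgets and Gross Substitutes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the inefficiency of the game in which companies allocate power across periods and sell it, at market-clearing prices, to consumers with fixed budgets. Each company has its own convex constraints and convex cost, and demands satisfy gross substitutes. We compare an equilibrium with the feasible plans of no greater total cost.

Suppose that some two companies sell the same good or share a customer who responds to relative prices. Then moving a fraction τ of the way to any such plan cannot lower every price by more than the fraction τ. For homothetic consumers, it follows that no such plan divides all prices by more than 4. Nor does it multiply all market utilities by more than 4, if consumers are linear, or if goods are company-specific and consumers have a common constant elasticity of substitution above one. These bounds need no restriction on market shares and no concavity of revenues. The constant 4 is sharp for two companies and linear consumers.

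For normal demands and equilibria that supply every good, we also bound the value of any such plan in which each of the K companies supplies at most a share s of each good. At equilibrium prices it is worth at most (1−1/K)/(1−s) times the equilibrium supply.

## I. Introduction

Demand response with several competing companies and budget-constrained consumers was modeled by Maharjan et al. [2] and extended to many periods by Alshehri, Liu, Chen and Başar [1]. The latter paper introduces a power allocation game, in which companies distribute their power over time and prices then clear the market. For symmetric logarithmic preferences, it finds that each company splits its power evenly. It also proposes consumer-specific preferences, ramping limits and generation costs. With these features companies have reasons to distort their supply, and it is not known how much consumers can lose as a result.

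The allocation game is a Cournot–Walras game [3] whose demand side is a Fisher market. Efficiency bounds for Cournot competition are known for one good under conditions on the curvature of demand [4], [5], and for several goods with affine demand [6]. Quantity competition across separate markets is studied in [7], [8]. For Fisher markets, the bounds of [9], [10] concern strategic buyers facing a fixed supply, and [11] studies price competition among sellers. None of these results covers sellers who choose many quantities against a heterogeneous population with nonlinear demands. In that setting there is no formula for prices, revenues need not be concave, and one company may be a near-monopolist.

We prove a constant bound in this setting, to our knowledge the first. Because a company can starve a nearly captive customer, no constant bounds the loss in Nash welfare (Section VI). We therefore use approximate Pareto efficiency, as in [13], and ask by what factor a regulator could improve the outcome for everyone at once. The regulator may dictate all production, but must sell through the same market and incur no more cost. Our results are as follows.

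1. Under gross substitutes and a minimal form of competition, a regulator cannot lower all prices too fast (Theorem 1). This covers the heterogeneous logarithmic consumers of [1]. For homothetic consumers it gives the factor 4 in prices.
2. The factor 4 also holds in utilities, for linear consumers and for company-specific goods with a common constant elasticity of substitution (CES) above one (Theorem 2). It is sharp in the linear case (Theorem 3).
3. A bound on market shares gives an average guarantee (Theorem 4). Two companies that differ only in size can already sustain the competitive outcome (Theorem 5). The hypotheses are given in Section V.

The main tool is an inequality that bounds the revenue from a unilateral move by a weighted average of the revenues when nobody moves and when everybody moves. It is applied to a move halfway to the regulator's plan. A large move is necessary, since first-order conditions imply no constant bound (Remark 2).

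Some ingredients are known. Lemmas 1 and 4 are versions of classical gross-substitutes arguments [14]. Theorem 4 sums infinitesimal deviations, as in local smoothness [12]. The maximin argument for Theorem 5 is related to the competitive optimality of log-optimal portfolios [15], [16].

Section II recalls the equilibrium concepts and Section III gives the model. Section IV contains the factor 4, and Section V treats market shares. Section VI shows the limits of the results, Section VII gives extensions, and Section VIII concludes. Proofs are in the Appendix.

## II. Preliminaries from Game Theory

A profile of actions is a *Nash equilibrium* if no player gains by changing its action alone. A distribution over profiles is a *correlated equilibrium* if no player gains in expectation by replacing its action with a function of that action. Every mixed Nash equilibrium is a correlated equilibrium. Until Section VII, "equilibrium" means a pure Nash equilibrium.

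Inequalities between vectors are componentwise, and $x_+=\max(x,0)$.

## III. Formulation of the Model

There are $K\ge2$ companies, finitely many consumers $n$, and a finite set $\mathcal J$ of goods. In [1], a good is a pair consisting of a company and a period. We call goods *company-specific* when, as there, each can be supplied by only one company. We also allow several companies to supply the same good, such as power in a given period.

### A. Consumer-Side

Consumer $n$ has a budget $B_n>0$, and $B=\sum_nB_n$. Prices are finite and strictly positive.

**Assumption 1 (gross substitutes).** Each consumer spends its whole budget. It either maximizes a linear utility, or has a continuous single-valued demand whose $j$th component is nondecreasing in $p_i$ for all $i\ne j$.

Prices $p$ *clear* a supply vector $Q\ge0$ if $Q$ is a sum of bundles demanded at $p$, one for each consumer. We then call $Q$ *clearable*.

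**Assumption 2.** If $Q$ is clearable, so is every supply vector whose support contains that of $Q$.

Both assumptions are in force throughout. The main examples are the logarithmic utilities of [1], CES utilities, and linear utilities:

$$
\sum_j\gamma_{nj}\ln(\zeta_{nj}+d_j),\qquad
\Big(\sum_j v_{nj}^{1/\sigma}d_j^{\rho}\Big)^{1/\rho},\qquad
\sum_j v_{nj}d_j. \tag{1}
$$

Here $d\ge0$, $\zeta_{nj}>0$, $1<\sigma<\infty$ and $\rho=1-1/\sigma$. The weights are nonnegative, each consumer values some good, and each good is valued by someone. For these families Assumption 2 is the standard existence theorem [17], with unsupplied goods priced prohibitively. Demands may be zero. As in the equilibrium analysis of [1], minimum energy needs are taken not to bind.

We use three further properties where indicated. Let $d$ be any bundle demanded at any prices $p$. The consumer is

- *homothetic* if $d/\theta$ is demanded at $\theta p$ for all $\theta>0$;
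- *normal* if some $d'\le d$ is demanded at $\theta p$ for each $\theta>1$;
- *responsive* if its spending on $S=\{j:p'_j<p_j\}$ is strictly larger at $p'$ than in $d$, whenever $d$ contains a good in $S$ and a good outside $S$.

All three families satisfy Assumption 1 and are normal and responsive (Appendix A). CES and linear consumers are homothetic. Their utility at prices $p$ is $B_n/I_n(p)$, where respectively

$$
I_n(p)=\Big(\sum_jv_{nj}p_j^{1-\sigma}\Big)^{1/(1-\sigma)},\qquad I_n(p)=\min_j\frac{p_j}{v_{nj}}.
$$

### B. Company-Side

Company $k$ chooses a plan $q_k$ in a convex set $\mathcal G_k\subseteq\mathbb R_+^{\mathcal J}$ and pays a convex cost $c_k(q_k)$. The set can express energy totals, generation limits, ramping and storage. We do not allow constraints that couple different companies.

Capital letters denote totals, so $Q=\sum_kq_k$. Let $p(Q)$ clear $Q$. Company $k$ maximizes $R_k(q)-c_k(q_k)$, where

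$$
R_k(q)=p(Q)\cdot q_k,\qquad\text{so that}\qquad\sum_kR_k(q)=B.
$$

By Lemma 1 below, $R_k$ does not depend on the choice of clearing prices. An equilibrium must have a clearable total, and we test it only against deviations with clearable totals.

**Definition 1.** A *benchmark* for $q$ is a profile $y$ with $y_k\in\mathcal G_k$ for all $k$ and $\sum_kc_k(y_k)\le\sum_kc_k(q_k)$.

**Definition 2.** A profile is *contested* if some good is supplied by two companies, or some responsive consumer buys goods supplied by two different companies.

One shared good or customer suffices, however small. Without costs, every feasible profile is a benchmark.

## IV. Efficiency at Arbitrary Market Shares

### A. Consumer-Side Analysis

Spending moves toward the goods that become cheaper.

**Lemma 1.** *Let $p$ clear $Q$ and $p'$ clear $Q'$. If $S=\{j:p'_j\le p_j\}$ or $S=\{j:p'_j<p_j\}$, then*

$$
\sum_{j\in S}p'_jQ'_j\ \ge\ \sum_{j\in S}p_jQ_j, \tag{2}
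$$

*and the same holds for the spending of each consumer. If $Q'\ge Q$, then $p'_j\le p_j$ whenever $Q'_j>0$.*

### B. Company-Side Analysis

The next lemma is the central step. If a joint move lowers prices by more than any company cuts its output, then each company can secure a weighted average of its old and new revenues by moving alone.

**Lemma 2.** *Let $Q$ be clearable, $0<\kappa<1$, and $z_k\ge\kappa q_k$ for all $k$. Suppose that $p_j(Z)<\kappa p_j(Q)$ whenever $Q_j>0$. Then, for every $k$,*

$$
R_k(z_k,q_{-k})\ \ge\ \frac{\kappa R_k(q)+R_k(z)}{1+\kappa}. \tag{3}
$$

*If $q$ is contested, the inequality is strict for some $k$.*

The right-hand sides of (3) add up to $B$, which leads to the main result.

**Theorem 1.** *Let $q$ be a contested equilibrium and $y$ a benchmark. For every $\tau\in(0,1)$ there is a good $j$ with $Q_j>0$ and*

$$
p_j\big((1-\tau)Q+\tau Y\big)\ \ge\ (1-\tau)\,p_j(Q). \tag{4}
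$$

**Corollary 1.** *Suppose in addition that all consumers are homothetic.*

*(i) If $\bar p$ clears $Y$, then $\bar p_j\ge p_j(Q)/4$ for some $j$ with $Q_j>0$.*

*(ii) If $Y\ge rQ$, then $r\le2$.*

### C. From Prices to Utilities

A consumer can gain greatly even if some prices rise, so a bound on utilities needs a further argument. For CES consumers, Lemma 2 has a counterpart in which price indices replace prices.

**Lemma 3.** *Let goods be company-specific, and let all consumers be CES with the same $\sigma$. Let $Q$ be clearable, $0<\kappa<1$, and $z_k\ge\kappa q_k$ for all $k$. If $I_n(p(Z))<\kappa I_n(p(Q))$ for all $n$, then both conclusions of Lemma 2 hold with $\kappa^\rho$ in place of $\kappa$ in (3).*

**Theorem 2.** *Suppose that all consumers are linear, or that goods are company-specific and all consumers are CES with the same $\sigma$. Let $q$ be a contested equilibrium and $y$ a benchmark with a clearable total. Then some consumer's utility at $p(Y)$ is at most $4$ times its utility at $p(Q)$.*

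Budgets and weights may differ arbitrarily among consumers, and the constant does not depend on $\sigma$.

**Theorem 3 (sharpness).** *For each $r<4$, there is a market with two companies, no costs and four linear consumers, in which a benchmark divides every price and multiplies every utility of a contested equilibrium by at least $r$. The goods may be taken company-specific. The constant $2$ in Corollary 1(ii) is also sharp.*

**Remark 1.** The regulator must sell at uniform prices. In the market of Theorem 3, a regulator who assigns goods directly can multiply all utilities by an unbounded factor. □

**Remark 2.** Enlarging the benchmark in that market leaves both companies at strict local maxima while the possible improvement grows without bound. Local optimality conditions therefore cannot prove Corollary 1(i) or Theorem 2 with any constant. □

## V. The Effect of Market Shares

### A. When No Company Dominates

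Bounded shares give a guarantee on average, even against a regulator who assigns goods directly. We need the law of demand.

**Lemma 4.** *Let all consumers be normal. If $p$ clears $Q$ and $p'$ clears $Q'$, then $(p'-p)\cdot(Q'-Q)\le0$. If $Q,Q'>0$, equality requires $p=p'$.*

For $1/K\le s<1$, put $\Gamma=(1-1/K)/(1-s)$.

**Theorem 4.** *Let $q$ be an equilibrium with $Q>0$, let $p=p(Q)$, and let $y$ be a benchmark.*

*(i) Let all consumers be normal, and put $\hat y_j=\max_ky_{kj}$. Then*

$$
p\cdot(Y-\hat y)\le(1-1/K)B. \tag{5}
$$

*In particular, $p\cdot Y\le\Gamma B$ if $y_k\le sY$ for all $k$.*

*(ii) Let goods be company-specific, and let all consumers be CES with the same $\sigma$. If at $q$ no consumer spends more than a fraction $s$ of its budget on one company, then $p\cdot Y\le\Gamma B$.*

*(iii) The constant $\Gamma$ in (i) is sharp whenever $1/s$ is an integer dividing $K$.*

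**Remark 3.** For linear or CES consumers, $u_n(d)\le p\cdot d/I_n(p)$. Let $d_n$ be the equilibrium bundles and $d'_n$ any division of $Y$. Then $p\cdot Y\le\Gamma B$ gives

$$
\sum_n\frac{B_n}{B}\,\frac{u_n(d'_n)}{u_n(d_n)}\le\Gamma .
$$

This is approximate proportional fairness [18]. By the arithmetic–geometric mean inequality, the Nash welfare $\prod_nu_n^{B_n/B}$ rises by at most the factor $\Gamma$. We do not claim that $\Gamma$ is sharp for Nash welfare. □

### B. When Companies Differ Only in Size

**Theorem 5.** *Let all consumers be normal and all costs zero. Let $\mathcal G_k=\alpha_k\mathcal G$, where $\mathcal G$ is convex, $\alpha_k>0$ and $\sum_k\alpha_k=1$. Suppose that $Q^*\in\mathcal G$ is positive and competitive, meaning that it is cleared by prices $p^*$ with $p^*\cdot X\le B$ for all $X\in\mathcal G$. Then $q_k=\alpha_kQ^*$ is an equilibrium. If demands are single-valued, it is the only one.*

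**Remark 4.** Suppose that goods are periods and that each company is limited only by its total energy, as in [1]. If demand at a constant price is positive in every period, Theorem 5 applies with $p^*$ constant. The equilibrium then has flat prices, however unequal the companies are. □

## VI. Case Studies

Four small markets, all without costs, show the limits of Section IV.

*1) Some competition is needed.* A sole supplier earns $B$ from every clearable plan, so an arbitrarily small supply is an equilibrium.

*2) Substitution is needed.* Let one consumer have utility $(1/d_1+1/d_2)^{-1}$, and let company $k\in\{1,2\}$ supply $x_k\in[\delta,1]$ of good $k$. Company 1 earns $Bx_2/(x_1+x_2)$, and symmetrically for company 2. Both choose $\delta$. The plan $(1,1)$ divides both prices by $1/\delta$.

*3) Nash welfare has no constant bound.* Two consumers with unit budgets want one good each. Company 2 has the fixed supply $(\delta^2,1)$, and company 1 divides one unit between the goods. Its revenue is concave, and for small $\delta$ the first-order condition gives $Q_1=\delta Q_2$. The equilibrium is contested and has Nash welfare $O(\sqrt\delta)$, although the supply $(1+\delta^2,1)$ is feasible.

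*4) Logarithmic consumers have no analogous bound on wasted capacity.* Let one consumer have utility $\sum_k[\ln(1+d_{k1})+\ln(\zeta+d_{k2})]$ with $\zeta\ge1$. Each company divides $G\ge1+\zeta$ between its two goods. Company $k$ earns $Bf_k/\sum_lf_l$, where

$$
f_k=\frac{x_{k1}}{1+x_{k1}}+\frac{x_{k2}}{\zeta+x_{k2}}.
$$

Maximizing $f_k$ gives $\zeta+x_{k2}=\sqrt\zeta\,(1+x_{k1})$, so $(1+x_{k1})(\zeta+x_{k2})\le4G^2/\sqrt\zeta$. An even split of only $4\zeta^{-1/4}G$ gives at least the same utility, for every $K$. This is why Theorem 1 is stated in prices.

## VII. Generalizations

### A. Consumer-Side

Theorem 1 remains true if consumers with single-valued demand may keep money, provided that total spending is nonincreasing in each price. The proof of (2) needs only this property, and Lemma 2 rests only on (2) and responsiveness. Under the hypothesis of Lemma 2, (2) also gives $\sum_kR_k(z)\ge\sum_kR_k(q)$, which suffices for Theorem 1.

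### B. Company-Side

We do not claim that a pure equilibrium always exists. Suppose, however, that the sets $\mathcal G_k$ are compact, costs are continuous, and all feasible totals are positive and clearable. Then payoffs are continuous (Appendix H), so a mixed equilibrium exists [19].

Our deviations depend only on the deviator's own plan, and Lemmas 2 and 3 hold profile by profile. They therefore apply to any correlated equilibrium with finite expected costs, with benchmarks defined by expected total cost. If the profile is contested with positive probability, the improvements excluded by Theorems 1 and 2 cannot occur with probability one. If consumers are normal and $Q>0$ almost surely, then (5) holds in expectation. This follows from (10) by Fatou's lemma, since (6) bounds the difference quotients below by $-B$.

## VIII. Conclusion and Research Directions

Under gross substitutes, a minimal form of competition for fixed budgets limits how far a regulator can lower all prices at once. For homothetic consumers the limit is a factor of 4, and this is sharp. The same factor bounds simultaneous utility gains in the linear and CES settings of Theorem 2.

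The best constant for a fixed finite elasticity remains open, as does a utility bound for unequal elasticities. Shared network constraints, binding energy needs and feedback information structures are not covered by our arguments.

## Appendix

### A. The Families in (1)

A logarithmic consumer spends $(\gamma_jw-\zeta_jp_j)_+$ on good $j$, where $w=w(p)$ makes the total equal to its budget. The function $w$ is continuous and nondecreasing, which gives Assumption 1. For $\theta>1$ we have $w(\theta p)\le\theta w(p)$, which gives normality.

For responsiveness, suppose first that $w(p')\ge w(p)$. Spending then rises weakly on every good in $S$, and strictly on a purchased one. If $w(p')<w(p)$, it falls weakly on every good outside $S$, and strictly on a purchased one.

A CES consumer spends in proportion to $v_jp_j^{1-\sigma}$, and all the properties follow directly. A linear consumer is homothetic, hence normal. Its responsiveness follows from the next proof.

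### B. Proof of Lemma 1

Take a single-valued consumer, let $e_S$ denote its spending on $S$, and put $m=\min(p,p')$. We have $m=p'$ on $S$ and $m=p$ off $S$. Gross substitutes gives $e_S(p')\ge e_S(m)$ and $e_{S^c}(p)\ge e_{S^c}(m)$. Total spending at $m$ is at least that at $p$, so $e_S(m)\ge e_S(p)$.

Take a linear consumer who buys some $j\in S$ at $p$. Every good $i$ that it buys at $p'$ satisfies

$$
p'_i/v_i\le p'_j/v_j\le p_j/v_j\le p_i/v_i .
$$

The middle inequality is strict if $S$ is defined strictly. Hence $i\in S$, and at $p'$ the whole budget is spent on $S$. If the consumer buys nothing in $S$ at $p$, there is nothing to prove. Summing over consumers gives (2).

Finally, let $Q'\ge Q$ and $H=\{j:p'_j>p_j\}$. Taking complements in (2) gives $\sum_Hp'_jQ'_j\le\sum_Hp_jQ_j\le\sum_Hp_jQ'_j$. Thus $Q'_j=0$ on $H$. ∎

### C. Proof of Lemma 2

Fix $k$ and let $o=Q-q_k$. Write $p=p(Q)$, $p^\circ=p(Z)$, $p'=p(z_k+o)$ and $R'=p'\cdot z_k$. These prices exist by Assumption 2. We omit the index $j$ inside sums.

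On $A=\{p'\le p\}$, Lemma 1 gives $\sum_Ap'(z_k+o)\ge\sum_Ap(q_k+o)$. Off $A$ we have $p'z_k\ge\kappa pq_k$. Therefore

$$
R'-R_k(q)\ \ge\ \sum_A(p-p')o-(1-\kappa)\sum_{A^c}pq_k. \tag{6}
$$

On $T=\{p'\le p^\circ\}$, Lemma 1 gives $\sum_Tp'(z_k+o)\ge\sum_Tp^\circ Z\ge\sum_Tp^\circ(z_k+\kappa o)$. Therefore

$$
R'-R_k(z)\ \ge\ -(1-\kappa)\sum_Tp^\circ o+\kappa\sum_{T^c}(p'-p^\circ)q_k. \tag{7}
$$

Neither inequality uses the hypothesis on prices. Adding $\kappa$ times (6) to (7) yields

$$
(1+\kappa)R'-\kappa R_k(q)-R_k(z)\ \ge\ \sum_j\phi_jo_j+\kappa\sum_j\psi_jq_{kj},
$$

where

$$
\begin{aligned}
\phi_j&=\kappa(p_j-p'_j)_+-(1-\kappa)p^\circ_j\,\mathbf 1\{p'_j\le p^\circ_j\},\\
\psi_j&=(p'_j-p^\circ_j)_+-(1-\kappa)p_j\,\mathbf 1\{p'_j>p_j\}.
\end{aligned}
$$

Only goods with $Q_j>0$ contribute, and for them $p^\circ_j<\kappa p_j$.

- If $p'_j\le p^\circ_j$, then $\kappa(p_j-p'_j)>\kappa(1-\kappa)p_j>(1-\kappa)p^\circ_j$. Hence $\phi_j\ge0$ always, and $\phi_j>0$ when $p'_j<p_j$.
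- If $p'_j>p_j$, then $p'_j-p^\circ_j>(1-\kappa)p_j$. Hence $\psi_j\ge0$ always, and $\psi_j>0$ when $p'_j>p^\circ_j$.

This proves (3).

Now let $k$ be one of the two companies in Definition 2, and suppose that (3) is an equality. Then $p'_j\ge p_j$ whenever $o_j>0$, and $p'_j\le p^\circ_j<p_j$ whenever $q_{kj}>0$. This is impossible if $k$ shares a good with a rival.

Otherwise a responsive consumer buys from $k$ and from a rival. The set $S=\{p'<p\}$ contains all goods supplied by $k$ at $q$ and none supplied by its rivals. So (2) is strict, and $R'>R_k(q)$. Also $o=0$ on $T$, so (7) gives $R'\ge R_k(z)$. This contradicts equality in (3). ∎

### D. Proof of Theorem 1 and Corollary 1

Put $\kappa=1-\tau$ and $z_k=\kappa q_k+\tau y_k\in\mathcal G_k$. If (4) fails for every supplied good, summing (3) gives

$$
\sum_kR_k(z_k,q_{-k})>B=\sum_kR_k(q).
$$

Convexity and Definition 1 give $\sum_kc_k(z_k)\le\sum_kc_k(q_k)$. So some company gains by moving to $z_k$, a contradiction.

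For (i), take $\tau=1/2$. The vector $2\bar p$ clears $Y/2\le Z$, so Lemma 1 gives $p_j(Z)\le2\bar p_j$ whenever $Z_j>0$. Combine this with (4).

For (ii), we have $Z\ge(1-\tau+\tau r)Q$. Lemma 1, homotheticity and (4) give $(1-\tau)(1-\tau+\tau r)\le1$. Thus $r\le1+1/(1-\tau)$, and we let $\tau\to0$. ∎

### E. Proof of Lemma 3

Put $g=\kappa^{\sigma-1}$ and $c=g^{1-\rho}=\kappa^\rho$. For nonzero $\xi\in\mathbb R^3_+$ and $S\subseteq\{1,2,3\}$, define

$$
f_S(\xi)=\frac{\sum_{i\in S}\xi_i}{(\xi_1+\xi_2+\xi_3)^\rho}.
$$

This function is strictly increasing in the coordinates in $S$, nonincreasing in the others, and homogeneous of degree $1-\rho$.

**Lemma 5.** *Let $a,b,w\in\mathbb R^3_+$ be nonzero, with $w\le ga$, $a_1\le b_1$, $w_2\le b_2\le a_2$ and $b_3\le w_3$. Then*

$$
cf_1(b)+f_{12}(b)\ \ge\ f_1(a)+f_{12}(w), \tag{8}
$$

$$
cf_{23}(a)+cf_3(w)\ \ge\ cf_{23}(b)+f_3(b). \tag{9}
$$

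*Inequality (8) is strict if $w_1<gb_1$ or $w_2<\min(ga_2,b_2)$. Inequality (9) is strict if $b_3<ga_3$.*

*Proof.* Replace $a$ by $\hat a=(b_1,\min(a_2,b_2/g),b_3/g)$ and $w$ by $g\hat a$. This weakly raises $a_1,w_1,w_2$ and weakly lowers $a_2,a_3,w_3$. It therefore reduces the slack in both inequalities, strictly so in the stated cases.

After rescaling, we may thus assume that

$$
a_1+a_2+a_3=1,\quad w=ga,\quad b_1=a_1,\quad ga_2\le b_2\le a_2,\quad b_3=ga_3.
$$

Then $f_S(w)=c\sum_{i\in S}a_i$. The number $x=b_1+b_2+b_3$ is a weighted average of the ratios $b_i/a_i$ with $a_i>0$. These ratios lie in $[g,1]$ and are nonincreasing in $i$.

Inequality (8) is trivial if $a_1+a_2=0$. Otherwise $x\le(b_1+b_2)/(a_1+a_2)$, and Hölder's inequality gives

$$
f_{12}(b)\ge(b_1+b_2)^{1-\rho}(a_1+a_2)^\rho\ge b_1^{1-\rho}a_1^\rho+b_2^{1-\rho}a_2^\rho\ge a_1+ca_2.
$$

Adding $cf_1(b)\ge ca_1$ proves (8).

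Inequality (9) is trivial if $a_2+a_3=0$. Otherwise put $h=(b_2+b_3)/(a_2+a_3)$ and $\nu=a_3/(a_2+a_3)$. Then $g\le h\le x$ and $\nu\le(1-h)/(1-g)$. After dividing (9) by $c(a_2+a_3)$, it suffices to prove $1+c\nu\ge h^{1-\rho}+g^\rho\nu h^{-\rho}$, that is,

$$
h^\rho-h\ \ge\ \nu(g^\rho-ch^\rho).
$$

The function $h^\rho-h$ is concave and vanishes at $1$. Hence

$$
h^\rho-h\ge\frac{1-h}{1-g}(g^\rho-g)\ge\nu(g^\rho-g).
$$

Since $ch^\rho\ge cg^\rho=g$, this proves (9). ∎

We now prove Lemma 3. Put $\lambda_n=B_nI_n^{\sigma-1}$. Consumer $n$ demands $v_{nj}\lambda_np_j^{-\sigma}$ of good $j$, so every clearable supply is positive. When the supply is $X$, the consumer spends

$$
X_j^\rho\,\frac{v_{nj}\lambda_n}{(\sum_mv_{mj}\lambda_m)^\rho}
$$

on good $j$.

Fix $k$, and let $\mathcal J_k$ be its goods. Let $\lambda,\lambda',\lambda^\circ$ correspond to $q$, $(z_k,q_{-k})$ and $z$. By hypothesis $\lambda^\circ<g\lambda$. Partition the consumers into

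$$
N_1=\{\lambda'>\lambda\},\qquad N_2=\{\lambda^\circ<\lambda'\le\lambda\},\qquad N_3=\{\lambda'\le\lambda^\circ\}.
$$

For each good $j$, let $a_i,b_i,w_i$ be the sums over $N_i$ of $v_{nj}\lambda_n$, $v_{nj}\lambda'_n$ and $v_{nj}\lambda^\circ_n$. These vectors depend on $j$ and satisfy the hypotheses of Lemma 5.

Write $R'=R_k(z_k,q_{-k})$. The group $N_2\cup N_3$ has a fixed budget, so what it adds to $k$ it takes from the rivals. Hence

$$
R'-R_k(q)=\sum_{j\in\mathcal J_k}\big[Z_j^\rho f_1(b)-Q_j^\rho f_1(a)\big]+\sum_{j\notin\mathcal J_k}Q_j^\rho\big[f_{23}(a)-f_{23}(b)\big].
$$

The same reasoning for $N_3$ gives

$$
R'-R_k(z)=\sum_{j\in\mathcal J_k}Z_j^\rho\big[f_{12}(b)-f_{12}(w)\big]+\sum_{j\notin\mathcal J_k}\big[Z_j^\rho f_3(w)-Q_j^\rho f_3(b)\big].
$$

Add $c$ times the first identity to the second, and use $Z_j^\rho\ge cQ_j^\rho$. A good in $\mathcal J_k$ contributes at least $Z_j^\rho$ times the slack in (8). Any other good contributes at least $Q_j^\rho$ times the slack in (9). Thus $(1+c)R'\ge cR_k(q)+R_k(z)$.

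If $q$ is contested, choose $k$ and a consumer $n$ who values a good in $\mathcal J_k$ and a good outside it. If $n\in N_1\cup N_2$, then (8) is strict for the first good. If $n\in N_3$, then (9) is strict for the second. ∎

### F. Proof of Theorem 2

Suppose that $I_n(p(Y))<I_n(p(Q))/4$ for all $n$, and put $z=(q+y)/2$. As in Appendix D, $p_j(Z)\le2p_j(Y)$ whenever $Z_j>0$. In the CES case this covers all goods. In the linear case it covers the goods bought at $p(Y)$, which attain the minimum defining $I_n$. In both cases,

$$
I_n(p(Z))\le2I_n(p(Y))<I_n(p(Q))/2 .
$$

In the CES case, Lemma 3 now applies with $\kappa=1/2$, and the summation in Appendix D gives a profitable deviation.

In the linear case, each good $j$ with $Q_j>0$ is bought at $p(Z)$ by some consumer $n$. So

$$
p_j(Z)=v_{nj}I_n(p(Z))<v_{nj}I_n(p(Q))/2\le p_j(Q)/2,
$$

contradicting Theorem 1. ∎

### G. Proof of Theorem 3

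Fix $0<\varepsilon<1/4$, and put $L=2/\varepsilon-1$ and $r=4(1-2\varepsilon)$. There are two identical regions, each with two goods and two consumers. The small consumer has budget $1$ and values both local goods at $1$. The large consumer has budget $L$ and values only the second local good, at $1$.

Let a region have positive supplies $(C,G)$. If $G\le LC$, its prices are $(1/C,L/G)$. Otherwise both prices equal $(L+1)/(C+G)$. So the first good has price $1/u$, where

$$
u=\max\{C,\ (C+G)/(L+1)\}
$$

is the small consumer's utility.

Company $k$ supplies the two goods of region $k$ and the first good of the other region. In these coordinates, let $\mathcal G_k$ be the segment between

$$
q_k=(1-\varepsilon,\ 1,\ \varepsilon)\qquad\text{and}\qquad y_k=(1,\ r(L+1)-1,\ 0).
$$

Suppose that company 1 alone moves a fraction $\tau\in[0,1]$ toward $y_1$. In region 1, $C=1+\tau\varepsilon$ and $C+G\le2+\tau r(L+1)$. Hence $u\le\max\{1+\tau\varepsilon,\ \varepsilon+\tau r\}$. In region 2, the first good has price $1/(1-\tau\varepsilon)$. Company 1 earns

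$$
L+1-\frac{\varepsilon}{u}+\frac{(1-\tau)\varepsilon}{1-\tau\varepsilon}.
$$

This equals $L+1$ at $\tau=0$, and is at most $L+1$ whenever $(1-\tau)u\le1-\tau\varepsilon$. That condition always holds, because

$$
(1-\tau)(1+\tau\varepsilon)\le1-\tau\varepsilon,\qquad(1-\tau)(\varepsilon+\tau r)\le\varepsilon+r/4=1-\varepsilon.
$$

By symmetry, $q$ is a contested equilibrium. In each region its prices are $(1,L)$ and both utilities are $1$. Under $y$, both prices are $1/r$ and the utilities are $r$ and $rL$. Let $\varepsilon\to0$. To make goods company-specific, split each first good into two equally valued copies with the same price.

For Remark 1, dividing a region's supply under $y$ evenly gives each consumer utility $r/\varepsilon$. For Remark 2, take $r$ arbitrarily large. For small $\tau>0$ we still have $u=1+\tau\varepsilon$, so small moves strictly lower revenue.

For the constant 2, take two goods, each wanted by one consumer with budget $1$. Company 1 chooses from the segment between $(1-\varepsilon,\varepsilon)$ and $(2-2\varepsilon,0)$, and company 2 from its mirror image. Revenue is concave in a company's own plan. At the first endpoints, company 1's gradient is $(\varepsilon,1-\varepsilon)$, which is orthogonal to its segment. So these endpoints form a contested equilibrium, and the other endpoints give $Y=(2-2\varepsilon)Q$. ∎

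### H. Proofs of Lemma 4 and Theorem 4

*Lemma 4.* For $\theta>1$, let $S_\theta=\{p'>\theta p\}$. Let $e(\theta)$ and $e'(\theta)$ be the spending on $S_\theta$ at $(p,Q)$ and at $(p',Q')$. By normality, $\theta p$ clears a supply that is at most $Q$. Comparing $\theta p$ with $p'$ in Lemma 1 gives $e'(\theta)\le\theta e(\theta)$. Hence

$$
\sum_{p'_j>p_j}(p'_j-p_j)(Q_j-Q'_j)=\int_1^\infty\Big[e(\theta)-\frac{e'(\theta)}{\theta^2}\Big]d\theta\ \ge\int_1^\infty\Big(1-\frac1\theta\Big)e(\theta)\,d\theta .
$$

The last integral is nonnegative, and it is positive if $p'_j>p_j$ for some $j$ with $Q_j>0$. Exchange the two price vectors and add. ∎

*Theorem 4(i).* The map $p(\cdot)$ is continuous at $Q>0$. Indeed, nearby values lie between $p(2Q)$ and $p(Q/2)$ by Lemma 1. Demands have closed graphs, so every limit point clears $Q$ and therefore equals $p(Q)$.

Put $z_k=(1-\tau)q_k+\tau y_k$, and define

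$$
P^k=p(Q-\tau q_k+\tau\hat y),\qquad\bar P=p(Q-\tau Q/K+\tau\hat y),\qquad V=\sum_kP^k\cdot q_k.
$$

Lemma 4 gives $(P^k-\bar P)\cdot(q_k-Q/K)\ge0$. Sum over $k$ and use $P^k\cdot(Q-\tau q_k+\tau\hat y)=B$ to obtain

$$
V\ \ge\ \frac1K\sum_kP^k\cdot Q=B+\frac\tau KV-\frac\tau K\sum_kP^k\cdot\hat y .
$$

Since $y_k\le\hat y$, Lemma 1 gives $R_k(z_k,q_{-k})\ge P^k\cdot z_k$. Therefore

$$
\frac1\tau\Big[\sum_kR_k(z_k,q_{-k})-B\Big]\ \ge\ \sum_kP^k\cdot\Big(y_k-\frac{\hat y}K\Big)-\Big(1-\frac1K\Big)V. \tag{10}
$$

The left side is nonpositive, because $q$ is an equilibrium and $z$ costs no more in total. As $\tau\to0$, we have $P^k\to p$ and $V\to B$. This gives (5).

*Theorem 4(ii).* Let $e_{nj}$ be equilibrium spending. Define the stochastic matrices $E_{nj}=e_{nj}/B_n$ and $F_{jn}=e_{nj}/(p_jQ_j)$. Differentiating the clearing equations gives

$$
d\ln p=-(1-\rho)\,d\ln Q+\rho F\,d\ln I,\qquad d\ln I=E\,d\ln p.
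$$

The implicit function theorem applies because $\mathrm{Id}-\rho FE$ is invertible. Thus

$$
d\ln I=-ME\,d\ln Q,\qquad M=(1-\rho)\sum_{i\ge0}(\rho EF)^i.
$$

The matrices $EF$ and $M$ are stochastic. They are also self-adjoint and positive semidefinite for the inner product $\langle a,b\rangle=\sum_nB_na_nb_n$.

Put $s_{kn}=\sum_{j\in\mathcal J_k}E_{nj}$ and $h_{kn}=\sum_{j\in\mathcal J_k}E_{nj}Y_j/Q_j$. When company $k$ moves toward $y_k$, we have $E\,d\ln Q=(h_k-s_k)\,d\tau$. Its rivals' revenue changes by $\rho\langle\mathbf 1-s_k,d\ln I\rangle$. So its own revenue has derivative $\rho\langle\mathbf 1-Ms_k,\ h_k-s_k\rangle$.

As in (i), these derivatives have a nonpositive sum. Moreover,

$$
Ms_k\le s\mathbf 1,\qquad h_k\ge0,\qquad\sum_k\langle\mathbf 1,h_k\rangle=p\cdot Y,\qquad\sum_ks_k=\mathbf 1.
$$

Convexity gives $\sum_k\langle Ms_k,s_k\rangle\ge B/K$. Hence $(1-s)\,p\cdot Y-B+B/K\le0$.

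*Theorem 4(iii).* Divide the companies into $m=sK$ groups of size $1/s$. There are goods $0,1,\dots,m$, each wanted by its own consumer. The budget for good $0$ is $1$, and each other budget is $\varepsilon/m$. A company in group $i$ divides $1/K$ between goods $0$ and $i$, at no cost.

Take the symmetric profile with $Q_0=\Gamma/(\Gamma+\varepsilon)$. Its prices are $p_0=1+\varepsilon/\Gamma$ and $p_i=\Gamma+\varepsilon$. The marginal revenues $p_0(1-1/K)$ and $p_i(1-s)$ are equal, and revenues are concave, so this is an equilibrium. Moving all capacity to goods $1,\dots,m$ gives $y_k\le sY$ and $p\cdot Y/B=(\Gamma+\varepsilon)/(1+\varepsilon)$. This tends to $\Gamma$ as $\varepsilon\to0$. ∎

### I. Proof of Theorem 5

Suppose that company $k$ plays $\alpha_kQ^*$. Whatever the others do, the total $X$ is positive and lies in $\mathcal G$. Lemma 4 gives

$$
p(X)\cdot Q^*\ge2B-p^*\cdot X\ge B.
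$$

So company $k$ earns at least $\alpha_kB$. These guarantees add up to $B$, and therefore the profile $(\alpha_kQ^*)_k$ is an equilibrium.

At any equilibrium $q$, the guarantees force $R_k(q)=\alpha_kB$ for all $k$. The deviation to $\alpha_kQ^*$ must then give equality in Lemma 4, so $p(X)=p^*$. With single-valued demands, $X=Q^*$, that is, $Q-q_k=(1-\alpha_k)Q^*$. Summing over $k$ gives $Q=Q^*$, and hence $q_k=\alpha_kQ^*$. ∎
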